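# On the Number of Global and Local Solutions of Source Localization Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many solutions the least squares (LS) localization criteria based on ranges (R-LS) and on range differences (RD-LS) can have. Their squared counterparts are solved exactly by examining a number of candidates that does not depend on the number $m$ of sensors. We show that without squaring even a linear bound fails. In three dimensions we construct arrays and positive ranges for which R-LS has $(1-o(1))m^2/12$ nondegenerate global minimizers. In any fixed dimension $n\ge2$ we obtain order $m^{\lceil n/2\rceil}$ for infinitely many $m$. For RD-LS we obtain order $m^n$ nondegenerate local minimizers, using measurements that may far exceed any physical range difference. We also determine the worst-case number of deep minima of planar R-LS. With $m$ unrestricted, the largest number of disjoint wells of the mean squared residual, of depth at least $\varepsilon$ times the squared mean range, is $\Theta(\varepsilon^{-2/3})$.**

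***Index Terms*—Global minimizers, least squares, local minimizers, lower bounds, maximum likelihood, nonconvex optimization, range measurements, range-difference measurements, source localization.**

## I. Introduction

A source in $\mathbb R^n$ is commonly located by fitting its position to ranges or range differences measured at $m$ sensors. Beck, Stoica, and Li [1] showed that two such fits, based on squared ranges (SR-LS) and on squared range differences (SRD-LS), can be computed exactly although they are nonconvex. Apart from degenerate cases, the first reduces to one monotone scalar equation. The second is solved by listing at most $2n+1$ candidates that satisfy necessary optimality conditions and keeping the best. The Gaussian maximum likelihood (ML) estimates, however, minimize the unsquared R-LS and RD-LS criteria. We ask how long the list of candidates must be for these.

It is well known that R-LS can have nonglobal local minima; see, e.g., [2]. Pun and So [3] give conditions for its strong convexity and bound the number of its critical points from above. Local strong convexity for range differences is studied in [4], and the geometry of three range sensors in [5]. We know of no superlinear lower bound for either criterion. The closest constructions concern Maxwell's problem on equilibria of point charges [6]. The examples in [7] and [8] have linearly many equilibria, none of which is a minimum.

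In Section II we treat range measurements. We first show that in space there can be quadratically many ML estimates, although an instance has only $4m$ real parameters. We then bound the number of deep minima independently of $m$, and show that the bound has the correct order in the plane.

In Section III we turn to range differences. For unrestricted measurements we obtain quadratically many local minimizers in the plane and cubically many in space.

All of these are worst-case results. They limit methods that enumerate local or global minimizers, but they do not imply that finding one global minimizer is computationally hard.

*Notation:* Boldface letters denote vectors and matrices, and $\|\cdot\|$ is the Euclidean norm. A local minimizer is *nondegenerate* if the function is smooth near it and has a positive definite Hessian there. Such a minimizer persists, and stays locally unique and nondegenerate, under perturbations that are small in the $C^2$ norm. The letter $C$ denotes a constant that may change from line to line.

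## II. Solutions From Range Measurements

Given sensors $\mathbf a_i\in\mathbb R^n$ and measured ranges $r_i>0$, the R-LS criterion is

$$f(\mathbf x)=\sum_{i=1}^m(r_i-\|\mathbf x-\mathbf a_i\|)^2=m\|\mathbf x-\bar{\mathbf a}\|^2-2\sum_{i=1}^m r_i\|\mathbf x-\mathbf a_i\|+\text{const},\tag{1}$$

where $\bar{\mathbf a}$ is the centroid of the sensors.

### A. The Number of Global Solutions

Let $n=2p$ or $n=2p+1$, with $p\ge1$. Fix $N\ge4$, which must be even if $p\ge2$. Split $\mathbb R^{2p}$ into $p$ coordinate planes. Let $\mathcal V$ consist of the $pN$ unit vectors that lie in one of these planes at an angle $2\pi i/N$. Let $\mathcal U$ consist of the $N^p$ unit vectors whose component in every plane has length $p^{-1/2}$ and angle an odd multiple of $\pi/N$.

We begin with a property of regular polygons. For a single polygon, results of this kind appear in [9] and [10].

*Lemma 2.1:* For $0<s<1$, the function $\sum_{\mathbf v\in\mathcal V}(1-s\,\mathbf v^T\mathbf w)^{1/2}$ attains its maximum over the sphere $\|\mathbf w\|=1$ exactly on $\mathcal U$. These maxima are nondegenerate on the sphere.

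*Proof:* Let the $l$th component of $\mathbf w$ have length $\sqrt{\xi_l}$ and angle $\phi_l$. The function equals $\sum_lT(s\sqrt{\xi_l},\phi_l)$, where

$$T(b,\phi)=\sum_{i=1}^N\bigl(1-b\cos(\phi-2\pi i/N)\bigr)^{1/2}.$$

For $0<b<c$, summing the Fourier series of the Poisson kernel gives

$$\sum_{i=1}^N\frac1{c-b\cos(\phi-2\pi i/N)}=\frac{N}{\sqrt{c^2-b^2}}\cdot\frac{1-\beta^{2N}}{1-2\beta^N\cos N\phi+\beta^{2N}},$$

with $\beta=(c-\sqrt{c^2-b^2})/b\in(0,1)$. We use this with $c=1+\theta$ in the identity

$$\sqrt y=\frac1\pi\int_0^\infty\Bigl(1-\frac{\theta}{\theta+y}\Bigr)\frac{d\theta}{\sqrt\theta}.$$

It follows that, for $0<b<1$, $T$ is a function of $\cos N\phi$ with strictly negative derivative. Hence it is largest exactly when $\cos N\phi=-1$. At these angles $\partial_\phi^2T<0$ and $\partial_b\partial_\phi T=0$. This settles $p=1$.

For even $N$, the odd powers cancel in the binomial series of $T$. At the optimal angles we thus have $T(s\sqrt\xi,\phi)=N-\sum_{j\ge1}c_j\xi^j$ with all $c_j>0$. This has negative second derivative in $\xi$. Under the constraint $\sum_l\xi_l=1$, the sum therefore has a unique, nondegenerate maximum at $\xi_l=1/p$. ∎

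Write $\mathbf x=(\rho\mathbf w,z)$ with $\rho\ge0$ and $\|\mathbf w\|=1$, and let $\mathbf e$ be the unit vector of the $z$-axis. For even $n$ the coordinate $z$ is absent. Our arrays consist of *ring sensors* $R\mathbf v$, $\mathbf v\in\mathcal V$, with a common measured range, and of sensors on the $z$-axis. Note that

$$\|\mathbf x-R\mathbf v\|=(R^2+\|\mathbf x\|^2)^{1/2}(1-s\,\mathbf v^T\mathbf w)^{1/2},\qquad s=\frac{2R\rho}{R^2+\|\mathbf x\|^2}.$$

Thus, for fixed $(\rho,z)$ with $\rho>0$ and $\|\mathbf x\|\ne R$, the criterion is smallest exactly when $\mathbf w\in\mathcal U$. We call its value for $\mathbf w\in\mathcal U$ the *reduced criterion* $\bar f(\rho,z)$. The gradient in $\mathbf w$ vanishes on $\mathcal U$ for all such $(\rho,z)$, so the Hessian there is block diagonal. Consequently, each nondegenerate minimizer of $\bar f$ in this region gives $N^p$ nondegenerate minimizers of $f$.

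The second ingredient is a function with many minimizers on the axis. Fix $k\ge1$, and put

$$K=3k,\qquad\mathcal B=\{\pm\tfrac12,\pm\tfrac32,\dots,\pm(K-\tfrac12)\},\qquad\Lambda_j=\sum_{b\in\mathcal B}\frac1{2|j-b|}$$

for integers $|j|\le K$. Then $\Lambda_0\ge2$ and

$$\Lambda_0-\Lambda_j=\sum_{i=1}^{|j|}\Bigl(\frac1{2K-2i+1}-\frac1{2K+2i-1}\Bigr)\ge0.$$

For $0<|j|\le2k$ this sum is less than $j^2/(K^2-j^2)\le4/5$. Choose any $\kappa\in(\Lambda_0,\Lambda_0+1/5]$ and set $\lambda_j=\kappa-\Lambda_j$. Then

$$\lambda_j\ge\lambda_0>0\quad(|j|\le K),\qquad\lambda_j<1\quad(|j|\le2k).\tag{2}$$

*Lemma 2.2:* The global minimizers of

$$g(\mathbf x)=z^2+\kappa\rho^2-\sum_{b\in\mathcal B}\|\mathbf x-b\mathbf e\|$$

are exactly the points $j\mathbf e$, $j=-K,\dots,K$.

*Proof:* Let $b$ be a point of $\mathcal B$ nearest to $z$. For $b'\ne b$ we have

$$\|\mathbf x-b'\mathbf e\|\le|z-b'|+\frac{\rho^2}{2|z-b'|}.$$

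On the interval where $b$ is nearest, $\sum_{b'\ne b}|z-b'|$ is affine with slope $2b$. The function $\sum_{b'\neq b}1/(2|z-b'|)$ is convex on $[b-\frac12,b+\frac12]$, with endpoint values $\Lambda_{b\pm1/2}-1\le\Lambda_0-1$. If $b$ is an extreme point of $\mathcal B$, this function decreases as $z$ moves farther outward. Therefore

$$g(\mathbf x)\ge C_b+\bigl(\|\mathbf x-b\mathbf e\|-\tfrac12\bigr)^2+(\kappa-\Lambda_0)\rho^2$$

for a constant $C_b$, with equality on the axis. Adjacent intervals share an integer point, so all the $C_b$ are equal. The claim follows. ∎

We will put a sensor with a very small range at each of these minimizers. For $|j|\le2k$, (2) says that the curvature is weakest across the axis. The minimizer is then pushed off the axis, where the rings multiply it. Splitting a critical point by weak sources on the axis of a polygon, and analyzing the result by rescaling, is a device used in [8].

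*Theorem 2.1 (Global R-LS Solutions):* Let $p,k\ge1$ and $N\ge4$, with $N$ even if $p\ge2$. There are R-LS instances with distinct sensors, positive ranges, and only nondegenerate global minimizers, as follows.

i) For $n=2p$ and $m=pN$, there are exactly $N^p$ global minimizers.

ii) For $n=2p+1$ and $m=pN+12k+1$, there are exactly $(4k+1)N^p$ global minimizers.

*Proof:* i) Take the ring sensors with $R=1$ and all ranges equal to $6$. Then $f\le m$ when $\rho=6$, and $f>m$ when $|\rho-6|>2$. For $\rho\in[4,8]$, each distance has second derivative at most $(\rho-1)^{-3}\le1/27$ in $\rho$. Hence $\bar f''\ge2m-12m/27>0$ there, and $\bar f$ has a unique, nondegenerate minimizer.

ii) We proceed in three steps.

*Step 1: The instance.* Put

$$B=\frac{m}{1+2p(\kappa-1)},\qquad\tau=\frac{2(\kappa-1)B}{N},\qquad A=1+\frac1{4\lambda_0},$$

so that $m-\tau pN=B$. Let $t>0$ be small. Let $\boldsymbol\gamma=(\gamma_0,\dots,\gamma_{2k})$ range over the box

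$$\mathcal G=\{\boldsymbol\gamma:|\gamma_j-\gamma_j^*|\le1\text{ for all }j\},\qquad\gamma_j^*=\frac1{4\lambda_j}-A,$$

and set $\gamma_j=0$ for $2k<j\le K$. All estimates below are uniform on $\mathcal G$ as $t\to0$. We use:

- the ring sensors with $R=t^{-3}$ and range $\tau R$;
- sensors $\pm b_l\mathbf e$, $l=1,\dots,K$, with range $B(1-t)/2$, where $b_l=l-\frac12+\frac12t^2(\gamma_l-\gamma_{l-1})$;
- sensors $j\mathbf e$, $|j|\le K$, with range $Bt/2$.

The centroid is $\mathbf 0$. By (1), $f/B$ equals, up to a constant,

$$G(\mathbf x)=q(\mathbf x)-(1-t)\sum_{l=1}^K\bigl(\|\mathbf x-b_l\mathbf e\|+\|\mathbf x+b_l\mathbf e\|\bigr)-t\sum_{|j|\le K}\|\mathbf x-j\mathbf e\|,$$

where

$$Bq(\mathbf x)=m\|\mathbf x\|^2-2\tau R\sum_{\mathbf v\in\mathcal V}(\|\mathbf x-R\mathbf v\|-R).$$

Since $2R(\|\mathbf x-R\mathbf v\|-R)\le\|\mathbf x\|^2-2R\mathbf v^T\mathbf x$ and $\sum\mathbf v=\mathbf 0$, we have $q(\mathbf x)\ge\|\mathbf x\|^2$. Since $\sum(\mathbf v^T\mathbf x)^2=N\rho^2/2$, Taylor's formula gives

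$$q(\mathbf x)=z^2+\kappa\rho^2+O(t^3)\tag{3}$$

in $C^2$ on bounded sets.

Thus $G$ is uniformly coercive and tends to $g$ locally uniformly. By Lemma 2.2, for any fixed $\delta\in(0,1/4)$ and all small $t$, the global minimizers of $G$ lie in the balls $D_j=\{\|\mathbf x-j\mathbf e\|\le\delta\}$.

*Step 2: The minimizers in one ball.* Obtain $G_j$ from $G$ by deleting the term $-t\|\mathbf x-j\mathbf e\|$ and replacing $q$ by $z^2+\kappa\rho^2$. Within distance $1/4$ of $j\mathbf e$, the function $G_j$ is smooth with uniformly bounded third derivatives. It is rotationally symmetric about the axis, and its Hessian across the axis at $j\mathbf e$ is $2(\lambda_j+O(t))\mathbf I$.

Both $\sum_{b\in\mathcal B}|z-b|$ and $\sum_{|i|\le K,\,i\ne j}|z-i|$ have slope $2j$ for $|z-j|<1/2$. If $b_l$ were exactly $l-\frac12$, we would therefore have $G_j(z\mathbf e)=C_t+(z-j)^2$ on this interval. The constant $C_t$ does not depend on $j$, because the functions $G_j(z\mathbf e)-t|z-j|$ agree at the half-integers. Since $|z-b_l|+|z+b_l|=2\max\{|z|,b_l\}$, the actual positions $b_l$ add $(1-t)t^2\gamma_{|j|}$ for $|z-j|\le1/4$. With $\mathbf y=\mathbf x-j\mathbf e$, we obtain

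$$G(\mathbf x)=C_t+t^2\gamma_{|j|}+(z-j)^2+(\lambda_j+O(t))\rho^2-t\|\mathbf y\|+O(\|\mathbf y\|^3+t^3).\tag{4}$$

Fix $\delta$ so small that, for small $t$, (4) gives $G-C_t\ge\frac12\lambda_0\|\mathbf y\|^2-t\|\mathbf y\|-Ct^2$ on $D_j$. As $G(j\mathbf e)-C_t=O(t^2)$, every minimizer over $D_j$ satisfies $\|\mathbf y\|\le Ct$.

Now rescale. By (3) and the Taylor expansion of $G_j$, the difference between $t^{-2}(G(j\mathbf e+t\mathbf x)-C_t)$ and

$$\Phi_j(\mathbf x)=\gamma_{|j|}+z^2+\lambda_j\rho^2-\|\mathbf x\|$$

tends to zero in $C^2$ on bounded sets; the nonsmooth terms cancel exactly. Therefore

$$v_j(\boldsymbol\gamma):=t^{-2}\Bigl(\min_{D_j}G-C_t\Bigr)=\gamma_{|j|}-\frac1{4\min\{1,\lambda_j\}}+o(1).\tag{5}$$

Moreover,

$$\Phi_j(\mathbf x)=\gamma_{|j|}-\frac1{4\lambda_j}+(1-\lambda_j)z^2+\lambda_j\Bigl(\|\mathbf x\|-\frac1{2\lambda_j}\Bigr)^2.$$

For $|j|\le2k$, this function of $(\rho,z)$ has the unique, nondegenerate minimizer $(1/(2\lambda_j),0)$. For small $t$, the reduced criterion thus has a unique minimizer over $D_j$, which is nondegenerate and off the axis. Hence $G$ has exactly $N^p$ minimizers over $D_j$, all nondegenerate.

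*Step 3: Equal values.* Each $v_j$ is continuous, and $v_{-j}=v_j$ by symmetry. By (5), the map

$$\boldsymbol\gamma\mapsto\bigl(\gamma_j-v_j(\boldsymbol\gamma)-A\bigr)_{j=0}^{2k}$$

is uniformly close to the constant $\boldsymbol\gamma^*$. For small $t$ it maps $\mathcal G$ into itself, and so has a fixed point by Brouwer's theorem. There, $v_j=-A$ for all $|j|\le2k$. For $|j|>2k$, (2) and (5) give $v_j\ge-1/(4\lambda_0)-o(1)>-A$. The global minimizers are therefore exactly those found in the $4k+1$ central balls. ∎

For fixed $n$, taking $k$ proportional to $N$ gives order $m^{\lceil n/2\rceil}$ solutions. For $n=3$, the choice $k=\lfloor m/24\rfloor$ gives $(1-o(1))m^2/12$ for every large $m$. By nondegeneracy, an open set of instances has at least this many local minimizers.

*Example 1:* With $p=1$, $k=4$, and $N=51$, we obtain $100$ sensors in space and exactly $867$ ML estimates. ∎

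*Example 2:* The residuals can be arbitrarily small compared with the array. Let $p=1$, and choose $N$ so that $\kappa=1+N/(24k+2)$ lies in $(\Lambda_0,\Lambda_0+1/5]$. Then $\tau=1$. Since $\Lambda_0=\log k+O(1)$, we have $N=\Theta(k\log k)$, and the number of solutions is $\Theta(m^2/\log m)$. Scale the instance so that the ring has radius $1$. At every solution, all residuals are then $O(t^3)$. The solutions and the axial sensors also lie within $O(t^3)$ of the center. ∎

### B. The Number of Deep Local Solutions

The solutions just constructed are separated by very low barriers, so it is natural to count only pronounced minima. Let $F=f/m$, and let $\bar r$ be the mean of the $r_i$. An *$\varepsilon$-well* is a nonempty bounded open set $U$ such that

$$\min_{\partial U}F\ge\min_{\overline U}F+\varepsilon\bar r^2.$$

This notion does not depend on the unit of length. We will use the following estimate twice.

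*Lemma 2.3:* Let $Q\subset\mathbb R^n$ be a closed cube with side $h$ and center $\mathbf c$. On $Q$, the function $\|\cdot-\mathbf a\|$ differs from a polynomial of degree at most $n+1$ by at most

$$E(Q,\mathbf a)=Ch\,(1+\|\mathbf a-\mathbf c\|/h)^{-n-1}.$$

The sum of $E(Q,\mathbf a)$ over a grid of such cubes is at most $Ch$. The constants depend only on $n$.

*Proof:* If $\|\mathbf a-\mathbf c\|\le\sqrt n\,h$, use a constant polynomial. Otherwise use the Taylor polynomial at $\mathbf c$, noting that the derivatives of order $n+2$ are $O(\|\mathbf a-\mathbf c\|^{-n-1})$ on $Q$. The sum over the grid converges because $n+1>n$. ∎

The upper bound below follows the adaptive subdivision method of Birman and Solomjak [11], which was applied to counting deep topological features in [12]. The main point is that, in the plane, positive ranges suffice to attain it.

*Theorem 2.2 (Deep R-LS Solutions):*

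i) For $0<\varepsilon\le1$, every R-LS instance in $\mathbb R^n$ has at most $C_n\varepsilon^{-n/(n+1)}$ pairwise disjoint $\varepsilon$-wells, where $C_n$ depends only on $n$.

ii) For every sufficiently small $\varepsilon$, there is a planar instance with at least $c\,\varepsilon^{-2/3}$ pairwise disjoint $\varepsilon$-wells, where $c>0$ is absolute. It has $O(\varepsilon^{-2/3})$ distinct sensors in the unit disk, ranges in $(0,2]$, and $\bar r=1$.

*Proof:* i) Normalize $\bar r=1$. If $\|\mathbf x-\bar{\mathbf a}\|>1$, then by (1) moving toward $\bar{\mathbf a}$ decreases $F$. All local minimizers therefore lie in the cube of side $2$ centered at $\bar{\mathbf a}$.

On a cube $Q$, the function $F$ is within

$$E(Q)=\frac2m\sum_ir_iE(Q,\mathbf a_i)$$

of a polynomial of degree at most $n+1$. Starting with the cube of side $2$, repeatedly split any cube with $E(Q)\ge\varepsilon/3$ into $2^n$ equal cubes. By Lemma 2.3, at most $\min\{(2/h)^n,Ch/\varepsilon\}$ cubes of side $h$ are split. The process thus stops, and summing over dyadic $h$ shows that it leaves $O(\varepsilon^{-n/(n+1)})$ cubes.

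On a final cube $Q$, take a polynomial $P$ of degree at most $n+1$ with $|F-P|<\varepsilon/3$. By Sard's theorem we may add a small linear function so that, on the affine hull of each face, all critical points of $P$ are nondegenerate. There are $3^n$ faces, including $Q$ itself. Bézout's theorem then shows that $P$ has at most $(3n)^n$ local minimizers relative to $Q$.

Let $U$ be an $\varepsilon$-well, and let $\mathbf x_U$ minimize $F$ over $\overline U$. This is a local minimizer of $F$, so it lies in a final cube $Q$. On $\partial U\cap Q$ we have $P>P(\mathbf x_U)$. Hence $U$ contains a local minimizer of $P$ relative to $Q$. Each final cube therefore accounts for at most $(3n)^n$ disjoint wells.

ii) For a probability measure $\mu$ on the plane, put

$$F_\mu(\mathbf x)=\|\mathbf x\|^2-2\int\|\mathbf x-\mathbf a\|\,d\mu(\mathbf a).$$

We first make this function constant on a disk, then add a ripple, and finally discretize.

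Let $\mu_0$ be the planar projection of the uniform distribution on the sphere of radius $R_0=\pi/4$ in $\mathbb R^3$. Its density is positive and continuous on $\|\mathbf a\|<R_0$. By Archimedes' theorem, its projection on any line through the origin is uniform on $[-R_0,R_0]$. With $\mathbf e_\phi=(\cos\phi,\sin\phi)^T$, we have $\|\mathbf y\|=\frac14\int_0^{2\pi}|\mathbf e_\phi^T\mathbf y|\,d\phi$. Thus, for $\|\mathbf x\|\le R_0$,

$$\int\|\mathbf x-\mathbf a\|\,d\mu_0=\frac14\int_0^{2\pi}\frac{(\mathbf e_\phi^T\mathbf x)^2+R_0^2}{2R_0}\,d\phi=\frac{\|\mathbf x\|^2}2+\text{const}.$$

Hence $F_{\mu_0}$ is constant on this disk.

Fix a smooth even function $\chi$ supported in $\|\mathbf a\|\le1/2$ and equal to $1$ on $\|\mathbf a\|\le1/4$. For $\omega\ge1$, set

$$\psi(\mathbf a)=\chi(\mathbf a)(\cos\omega a_1+\cos\omega a_2),\qquad d\mu=d\mu_0+c_0\omega^{-2}\Delta\psi\,d\mathbf a.$$

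For a small $c_0>0$ independent of $\omega$, this is an even probability measure. In the plane $\Delta\|\mathbf x\|=1/\|\mathbf x\|$, so

$$\int\|\mathbf x-\mathbf a\|\,\Delta\psi(\mathbf a)\,d\mathbf a=\int\frac{\psi(\mathbf a)}{\|\mathbf x-\mathbf a\|}\,d\mathbf a.$$

The Fourier transform of $1/\|\mathbf x\|$ is $2\pi/\|\boldsymbol\xi\|$. For $\|\mathbf k\|=\omega$, it follows that

$$\int\frac{\chi(\mathbf a)e^{\mathrm i\mathbf k^T\mathbf a}}{\|\mathbf x-\mathbf a\|}\,d\mathbf a=\frac{e^{\mathrm i\mathbf k^T\mathbf x}}{2\pi}\int\frac{\hat\chi(\boldsymbol\xi)e^{\mathrm i\boldsymbol\xi^T\mathbf x}}{\|\boldsymbol\xi+\mathbf k\|}\,d\boldsymbol\xi=\frac{2\pi}\omega\chi(\mathbf x)e^{\mathrm i\mathbf k^T\mathbf x}+O(\omega^{-2}).$$

The last step uses the rapid decay of $\hat\chi$ and the bound $\bigl|\|\boldsymbol\xi+\mathbf k\|^{-1}-\omega^{-1}\bigr|\le\|\boldsymbol\xi\|/(\omega\|\boldsymbol\xi+\mathbf k\|)$. Consequently, uniformly on $\|\mathbf x\|\le1/4$,

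$$F_\mu(\mathbf x)=\text{const}-4\pi c_0\omega^{-3}(\cos\omega x_1+\cos\omega x_2)+O(\omega^{-4}).\tag{6}$$

Next take a grid of side $h=\theta/\omega$, with $\theta$ small. By Carathéodory's theorem, the part of $\mu$ in each square can be replaced by at most ten positive atoms in the closed square, preserving all moments of degree at most three. Call the resulting measure $\nu$. Lemma 2.3, with the roles of source and sensor exchanged, gives

$$|F_\nu(\mathbf x)-F_\mu(\mathbf x)|\le4\sum_Q\mu(Q)E(Q,\mathbf x)\le Ch^3,\qquad\|\mathbf x\|\le\tfrac14.\tag{7}$$

Indeed, squares centered in $\|\mathbf a\|\le1/2$ have mass $O(h^2)$, and the others have $E(Q,\mathbf x)=O(h^4)$. The constant does not depend on $\omega$ or $\theta$. Averaging $\nu$ with its reflection in the origin preserves (7), so we may assume that $\nu$ is even. It has $M=O(h^{-2})$ atoms.

At an atom of mass $w$, place $\lceil Mw\rceil$ sensors. Their total number is $m\le2M$, and their centroid is $\mathbf 0$. Give each the range $mw/\lceil Mw\rceil\le2$. Then $\bar r=1$, and $F=F_\nu+\text{const}$ by (1).

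The disk $\|\mathbf x\|\le1/4$ contains order $\omega^2$ disjoint open squares of side $2\pi/\omega$ centered on $(2\pi/\omega)\mathbb Z^2$. By (6) and (7), $F$ on the boundary of each exceeds its value at the center by at least

$$\bigl(8\pi c_0-C\theta^3-O(1/\omega)\bigr)\omega^{-3}.$$

For fixed small $\theta$ and large $\omega$, this is strictly greater than $c_0\omega^{-3}$. Take $\omega=(c_0/\varepsilon)^{1/3}$. Because the inequality is strict, coincident sensors can be moved slightly apart. ∎

For independent Gaussian errors of variance $\sigma^2$, the log-likelihood is $-mF/(2\sigma^2)$ up to a constant. The number of likelihood peaks separated by a drop of at least one in log-likelihood is therefore $O\bigl(1+(m\bar r^2/\sigma^2)^{n/(n+1)}\bigr)$. Part i) also shows that low barriers are unavoidable in Theorem 2.1: order $m^2$ disjoint $\varepsilon$-wells in space require $\varepsilon=O(m^{-8/3})$.

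## III. Solutions From Range-Difference Measurements

Let $\mathbf a_0$ be an additional reference sensor, and put $h_i(\mathbf x)=\|\mathbf x-\mathbf a_i\|-\|\mathbf x-\mathbf a_0\|$. For measurements $\mathbf d\in\mathbb R^m$ and a positive definite matrix $\mathbf W$, consider

$$f_D(\mathbf x)=(\mathbf d-\mathbf h(\mathbf x))^T\mathbf W(\mathbf d-\mathbf h(\mathbf x)).\tag{8}$$

The choice $\mathbf W=\mathbf I$ gives the RD-LS criterion of [1]. The inverse noise covariance gives the Gaussian ML criterion. Unlike (1), this criterion can combine the distances with either sign. We use that freedom to imitate a polynomial whose degree is proportional to $m$.

Let $P_\ell$ be the Legendre polynomial of degree $\ell$. For $j=1,\dots,n-1$, define the homogeneous polynomials

$$Y_{\ell,j}(\mathbf x)=\|\mathbf x\|^\ell P_\ell(x_j/\|\mathbf x\|).$$

Let $\mathcal P_L$ be the span of all $Y_{\ell,j}$ and $\|\mathbf x\|^2Y_{\ell,j}$ with $2\le\ell\le L-2$.

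*Lemma 3.1:* Let $n\ge2$, let $P\in\mathcal P_L$, and let $D$ be a closed ball. Then $P$ can be approximated arbitrarily well in $C^2(D)$ by functions

$$\text{const}+\sum_ic_i\|\mathbf x-\mathbf a_i\|,\qquad\sum_ic_i=0,\tag{9}$$

that use at most $(n-1)(2n+1)L$ points $\mathbf a_i$, all outside $D$.

*Proof:* We treat each $j$ separately and drop it from the notation. Let $\mathbf e$ be the $j$th coordinate vector. For small $t>0$, the Legendre generating function gives

$$\frac1{t\|\mathbf x-\mathbf e/t\|}=\sum_{\ell\ge0}t^\ell Y_\ell(\mathbf x),\qquad t\|\mathbf x-\mathbf e/t\|=\sum_{\ell\ge0}t^\ell Z_\ell(\mathbf x).\tag{10}$$

The second series is the first multiplied by $1-2tx_j+t^2\|\mathbf x\|^2$. The three-term recurrence yields

$$(2\ell-1)Z_\ell=\|\mathbf x\|^2Y_{\ell-2}-Y_\ell,\qquad\ell\ge2.$$

It therefore suffices to approximate $\sum_{\ell=2}^L(\alpha_\ell Z_\ell+\alpha'_\ell Y_\ell)$ using $(2n+1)L$ points.

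Take $t_s=s\delta$ for $s=1,\dots,L$, and put $\alpha_1=0$. The Vandermonde system $\sum_sw_st_s^\ell=\alpha_\ell$, $\ell=1,\dots,L$, has a solution with $w_s=O(\delta^{-L})$. By (10),

$$\sum_sw_st_s\|\mathbf x-\mathbf e/t_s\|=\text{const}+\sum_{\ell=2}^L\alpha_\ell Z_\ell+O(\delta)$$

in $C^2(D)$. The coefficients $w_st_s$ sum to $\alpha_1=0$.

In the same way, a combination of the functions $1/\|\mathbf x-\mathbf e/t_s\|$ approximates $\sum\alpha'_\ell Y_\ell$ up to a constant. Fix a small $\delta$, and use

$$\frac{n-1}{\|\mathbf x-\mathbf a\|}=\Delta_{\mathbf a}\|\mathbf x-\mathbf a\|.$$

Replace this Laplacian by central differences with a small step. This adds $2n$ points around each $\mathbf e/t_s$, and the coefficients of each difference formula sum to zero. ∎

We now construct the polynomial. Its pieces act at widely separated scales, in the spirit of Viro's patchworking [13].

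*Lemma 3.2:* For each $n\ge2$ there is $c_n'>0$ such that, for all large $J$, some polynomial in $\mathcal P_{3J+2}$ has at least $c_n'J^n$ nondegenerate local minimizers.

*Proof:* On the half-space $x_n>0$, use the coordinates $\varrho=\|\mathbf x\|$ and $u_j=x_j/\varrho$, $j<n$. Consider

$$Q_\ell(\mathbf x)=(1-\|\mathbf x\|^2)\sum_{j=1}^{n-1}Y_{\ell,j}(\mathbf x)=\varrho^\ell(1-\varrho^2)\sum_{j=1}^{n-1}P_\ell(u_j).$$

The radial factor has a positive, nondegenerate maximum at $\varrho^2=\ell/(\ell+2)$. Fix this $\varrho$, and let each $u_j$ be a local minimizer of $P_\ell$ in $I=(-n^{-1/2},n^{-1/2})$ with negative value. Such minimizers are nondegenerate, since $P_\ell'$ has only simple zeros. At the resulting point, $Q_\ell$ has zero gradient and a positive diagonal Hessian.

By Bruns' inequalities [14, Theorem 6.21.2], the zeros $\cos\theta_i$ of $P_\ell$ satisfy

$$\frac{(i-\frac12)\pi}{\ell+\frac12}<\theta_i<\frac{i\pi}{\ell+\frac12}.$$

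For large $\ell$, a fixed positive fraction of them lie in $I$, and every second gap between them contains a negative minimum. Thus $Q_\ell$ has at least order $\ell^{n-1}$ nondegenerate local minimizers away from the origin.

Suppose that $P$ has degree at most $\ell-1$, and put

$$P^{(s)}(\mathbf x)=P(\mathbf x)+s^{\ell-1/2}Q_\ell(\mathbf x/s).$$

All monomials of $Q_\ell$ have degree $\ell$ or $\ell+2$. Hence, coefficientwise as $s\to\infty$,

$$P^{(s)}\to P,\qquad s^{1/2-\ell}P^{(s)}(s\,\cdot)\to Q_\ell.$$

For large $s$, the polynomial $P^{(s)}$ inherits the nondegenerate local minimizers of $P$ and those just found for $Q_\ell$. The two groups are disjoint, because the first stays bounded and the second has norms of order $s$.

Start with $P=0$ and apply this step for $\ell=3,6,\dots,3J$. The result lies in $\mathcal P_{3J+2}$, and the counts add up to order $J^n$. ∎

*Theorem 3.1 (Local RD-LS Solutions):* For each $n\ge2$ there is $c_n>0$ with the following property. For every sufficiently large $m$ there are distinct sensors $\mathbf a_0,\dots,\mathbf a_m\in\mathbb R^n$ such that, for every positive definite $\mathbf W$ and a suitable $\mathbf d\in\mathbb R^m$ of unrestricted size, the criterion (8) has at least $c_nm^n$ nondegenerate local minimizers.

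*Proof:* Take the largest $J$ with $(n-1)(2n+1)(3J+2)\le m$. Choose $P$ by Lemma 3.2, and a ball $D$ containing the counted minimizers in its interior. By Lemma 3.1, a function of the form (9) has at least $c_n'J^n$ nondegenerate local minimizers in $D$. Add sensors outside $D$ with $c_i=0$ until there are $m$, and place $\mathbf a_0$ outside $D$ as well.

Set $\mathbf d=-s\mathbf W^{-1}\mathbf c$. Since $\sum_ic_i=0$, the reference sensor cancels from $\mathbf c^T\mathbf h$, and

$$\frac{f_D(\mathbf x)-\mathbf d^T\mathbf W\mathbf d}{2s}=\sum_{i=1}^mc_i\|\mathbf x-\mathbf a_i\|+\frac{\mathbf h(\mathbf x)^T\mathbf W\mathbf h(\mathbf x)}{2s}.$$

The last term tends to zero in $C^2(D)$ as $s\to\infty$, so the minimizers persist for large $s$. ∎

The count again holds on an open set of instances. The construction does not enforce the physical bounds $|d_i|\le\|\mathbf a_i-\mathbf a_0\|$. It concerns procedures that are meant to work for every measurement vector.

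## IV. Conclusion

The short candidate lists behind the exact SR-LS and SRD-LS methods have no counterpart for the unsquared criteria. In space, R-LS can have quadratically many global solutions, and RD-LS with unrestricted measurements can have cubically many local ones. The number of deep R-LS minima is nevertheless bounded independently of the number of sensors, and in the plane its worst-case order is exactly $\varepsilon^{-2/3}$.

We have not shown that the exponents of $m$ in Theorems 2.1 and 3.1 are optimal. We also do not know whether planar R-LS can have superlinearly many nondegenerate local minimizers, or what the sharp depth exponent is in three dimensions.
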